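\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\newcommand{\WW}{\mathscr W}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\thispagestyle{empty}
\rule{\textwidth}{1pt}

\vspace*{5mm}
{\bf\large Long-Run Values and Regret in Infinite Horizon Control\\[2mm]
Problems with a Slowly Decaying Discount}

\vspace*{15mm}
{\bf Preface}

This paper treats autonomous control problems whose running cost is weighted by a
general summable density $\omega$, for instance a Weibull density. The state space
is compact and connected, the control set is compact, the usual convexity condition
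of existence theory holds, and nearby initial states can produce nearly the same
cumulative costs. All results concern globally optimal processes.

We first determine all densities for which, in every such problem, the normalized
value of the remaining problem converges to the vanishing discount limit. The
criterion involves only the first and second differences of $\omega$.

We then suppose that the discount rate $\varrho=-\dot\omega/\omega$ decreases to
zero, and we estimate the undiscounted loss, or regret, of an optimal process up to
time $T$. The regret is bounded in all smooth, convex, fully actuated problems if
and only if the discount is hyperbolic, that is, $\varrho(t)=O(1/t)$. For a Weibull
density with shape parameter $k<1$ the best general bound is $o(T^k)$. For
hyperbolic discounts and nonconvex problems with $n$ states, in which the
cumulative costs depend on the initial state in a Lipschitz manner, the regret is
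at most $(\log T)^{1-1/n+o(1)}$. For $n\ge2$ the exponent $1-1/n$ cannot be lowered.

\vspace*{3mm}

\newpage
\tableofcontents

\newpage
\section{Slowly decaying discount over the infinite horizon}

Since Ramsey \cite{Ramsey}, growth theory has measured discounted planning against
the undiscounted standard. With a constant positive discount rate an optimal path
typically misses the golden rule, and its accumulated loss grows linearly in time.
A common response is a discount rate that declines to zero. Such rates arise from
uncertainty about the rate itself, as in Weitzman's gamma discounting
\cite{Weitzman}, and from a random horizon with a heavy tail.

Tauchnitz \cite{Tauchnitz} formulates the infinite horizon problem for an arbitrary
summable density and singles out the Weibull densities
$\omega(t)=t^{k-1}e^{-t^k}$, $0<k<1$. His conditions at infinity are obtained in
spaces with a weight $e^{-at}$, $a>0$, and require
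$\int_0^\infty\omega(t)e^{at}\|f_x\|\,dt<\infty$ along the process. For a Weibull
density this excludes every running cost $f$ whose state derivative stays away from
zero. In his Weibull example the state does not enter the integrand. The behaviour
at infinity under such densities is our subject. What is a state worth in the
distant future, and how much does the optimal process lose against the undiscounted
standard?

For particular resource models, Heal \cite{Heal} and Li \& L\"ofgren
\cite{LiLofgren} showed that a rate declining to zero leads to the golden rule.
Long-run criteria with general discounting for controlled Markov processes are
studied by Stettner \cite{Stettner}. Li, Quincampoix \& Renault \cite{LQR}
determine the leading term of the value for general weights. In our setting that
term does not depend on the state, so decisions are governed by the next term. For
exponential weights with a rate tending to zero, convergence of this next term is
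the theorem of Davini, Fathi, Iturriaga \& Zavidovique \cite{DFIZ} for convex
coercive Hamiltonians. State constraints are covered by Ishii, Mitake \& Tran
\cite{IMT}.

Theorem \ref{ThSelection} gives a necessary and sufficient condition on the density
for this convergence to hold in all problems of our class. Section \ref{SecRegret}
concerns the trajectories. Processes with bounded undiscounted loss are the
\emph{good} programs of Gale \cite{Gale}. Among declining rates, the hyperbolic
ones are exactly those that produce good programs in all smooth, convex, fully
actuated problems (Theorem \ref{ThConvex}). Without convexity, and under a Lipschitz
assumption, the worst loss for hyperbolic discounts is governed by the dimension of
the state space (Theorem \ref{ThDimension}). To our knowledge these three results
are new.

Several tools are borrowed. The description of the limit as a maximal subsolution,
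and the plan of Section \ref{SecSufficiency}, come from \cite{DFIZ}. Our criterion
is a second-order relative of the variation conditions of Lorentz \cite{Lorentz}
and of \cite{LQR}. The comparison in Section \ref{SecConvex} is a primal form of
the current-value monotonicity argument of Cass \& Shell \cite{CassShell}. Section
\ref{SecUpper} uses times from which all forward averages are favourable, a device
known from Pliss' lemma and from Lehrer \& Sorin \cite{LehrerSorin}.

\section{The problem formulation}

We consider the problem
\begin{align}
&J\big(x(\cdot),u(\cdot)\big)=\int_0^\infty\omega(t)f\big(x(t),u(t)\big)\,dt\to\inf,
\label{P1}\\
&\dot x(t)=\varphi\big(x(t),u(t)\big),\qquad x(0)=x_0,\\
&u(t)\in U\subset\R^m,\qquad
x(t)\in X=\{x\in\R^n\mid g_j(x)\le0,\ j=1,\dots,l\}.\label{P3}
\end{align}
A process is admissible if it satisfies the dynamics and \eqref{P3} on $\R_+$. It
is optimal if it minimizes $J$ among all admissible processes with the same initial
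state. We use the following assumptions.
\begin{enumerate}
\item[(A$_0$)] $\omega\in L_1(\R_+,\R_+)$, and
$\bar\omega(t):=\int_t^{t+1}\omega(s)\,ds>0$ for all $t$.
\item[(A$_1$)] $X$ is compact and connected, $U$ is compact, and $\varphi$, $f$ are
continuous. The sets $\{(\varphi(x,u),r)\mid u\in U,\ r\ge f(x,u)\}$ are convex. An
admissible process starts at every point of $X$.
\item[(A$_2$)] For each $\varepsilon>0$ there is $\delta>0$ with the following
property. If $(x,u)$ is admissible, $x_0'\in X$ and $\|x_0'-x(0)\|\le\delta$, then
some admissible $(x',u')$ with $x'(0)=x_0'$ satisfies
\[
\sup_{T\ge0}\Big|\int_0^T\big[f(x',u')-f(x,u)\big]\,dt\Big|\le\varepsilon .
\]
\item[(A$_3$)] (A$_2$) holds with $\delta=\varepsilon/L$ for a constant $L$.
\end{enumerate}

\begin{remark}\label{RemControl}
(A$_3$) holds if any $x'\in X$ can be steered to any $x\in X$ within $X$ in time at
most $C\|x-x'\|$: one steers to $x(0)$ and then follows the given process with a
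delay. Any other modulus of continuity for the steering time gives (A$_2$).
Controllability is not required, however. (A$_3$) also holds if $X$ is invariant,
$f$ is Lipschitz in $x$, and trajectories with the same control satisfy
$\|x(t)-x'(t)\|\le Ce^{-rt}\|x(0)-x'(0)\|$ with $r>0$. The transformed fishery
dynamics in \cite{Tauchnitz} contract in this way. \hfill$\square$
\end{remark}

Let $\PP$ be the set of pairs $\pi=(x(\cdot),F(\cdot))$ of Lipschitz functions with
$F(0)=0$ such that $f(x,u)\le\dot F\le\max_{X\times U}f$ almost everywhere for some
admissible process $(x,u)$. By (A$_1$), the closure theorem and Filippov's selection
lemma \cite{Cesari}, $\PP$ is compact under locally uniform convergence. The shifts
$S_t\pi=(x(t+\cdot),F(t+\cdot)-F(t))$ act continuously on $\PP$. A shift-invariant
probability measure $P$ on $\PP$ is called stationary. The \emph{golden rule cost}
is
\[
c=\min\Big\{\int F(1)\,dP\ \Big|\ P\text{ stationary}\Big\},
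\]
and the minimizers are the \emph{optimal stationary measures}. From now on we
replace $f$ by $f-c$, so that $c=0$. This does not change the optimal processes.

For $k\in L_1(\R_+,\R_+)$ we put
\[
V[k](\xi)=\min\Big\{\int_0^\infty k\,dF\ \Big|\ \pi\in\PP,\ x(0)=\xi\Big\}.
\]
The minimum is attained by an admissible process with $\dot F=f(x,u)$. The
normalized value of the problem that remains at time $t$ is $V[\omega_t]$, where
$\omega_t=\omega(t+\cdot)/\bar\omega(t)$. The tail of an optimal process is optimal
for $\omega_t$.

A function $w\in C(X)$ is a \emph{storage function} if
$w(x(0))-w(x(t))\le F(t)$ for all $\pi\in\PP$ and $t\ge0$. Let $\WW$ be the set of
storage functions with $\int w(x(0))\,dP\le0$ for every optimal stationary measure
$P$, and put
\[
v_*(\xi)=\sup\{w(\xi)\mid w\in\WW\}.
\]
This is the function selected in \cite{DFIZ}, written for the present setting.

\section{A selection principle}

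\subsection{A necessary and sufficient condition on the density}

We write $\Delta_h\omega(s)=\omega(s+h)-\omega(s)$ and
$\Delta_h^2=\Delta_h\Delta_h$.

\begin{theorem}\label{ThSelection}
For a density $\omega$ with {\rm(A$_0$)} the following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] For every $h>0$,
\begin{equation}\label{D}
\lim_{t\to\infty}\frac1{\bar\omega(t)}\int_t^\infty
\Big[\big(\Delta_h\omega(s)\big)^++\big|\Delta_h^2\omega(s)\big|\Big]\,ds=0 .
\end{equation}
\item[\rm(b)] In every problem with {\rm(A$_1$)} and {\rm(A$_2$)},
$V[\omega_t]\to v_*$ uniformly on $X$ as $t\to\infty$.
\item[\rm(c)] In every problem with smooth data, $n\le2$, {\rm(A$_1$)} and
{\rm(A$_3$)}, the oscillation of $V[\omega_t]-v_*$ on $X$ tends to zero.
\end{enumerate}
\end{theorem}

Statement (c) ignores additive constants. Hence a failure of \eqref{D} affects the
relative worth of states in some problem. The implication (a)$\Rightarrow$(b) is a
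special case of the next theorem, and (b)$\Rightarrow$(c) is trivial.

\begin{theorem}\label{ThSequence}
Assume {\rm(A$_1$)} and {\rm(A$_2$)}. Let $\kappa_i\in L_1(\R_+,\R_+)$ satisfy
\begin{equation}\label{Dseq}
\int_0^1\kappa_i\,ds\to1,\qquad
\int_0^\infty\big[(\Delta_h\kappa_i)^++|\Delta_h^2\kappa_i|\big]\,ds\to0
\quad\text{for every }h>0 .
\end{equation}
Then $v_*\in\WW$ and $V[\kappa_i]\to v_*$ uniformly on $X$.
\end{theorem}

The kernels $e^{-\varrho_it}$ with $\varrho_i\to0$ satisfy \eqref{Dseq}. Thus $v_*$
is the vanishing discount limit.

\begin{corollary}\label{CorGolden}
Assume {\rm(A$_0$)--(A$_2$)} and \eqref{D}. Then every optimal process satisfies,
for each $h>0$,
\[
\lim_{t\to\infty}\Big[\int_t^{t+h}f(x,u)\,ds+v_*\big(x(t+h)\big)-v_*\big(x(t)\big)\Big]=0 .
\]
In particular its long-run average cost is the golden rule cost.
\end{corollary}

We say that $\omega\in L_1$ has a \emph{declining rate} if it is positive and
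continuously differentiable on $(0,\infty)$ and $\varrho=-\dot\omega/\omega$ is
nonincreasing with limit zero. Then $\varrho>0$, and $\omega$ is decreasing and
convex.

\begin{example}
A density with a declining rate satisfies \eqref{D}. Indeed, $\Delta_h\omega\le0$,
$\Delta_h^2\omega\ge0$ and
\[
\int_t^\infty\Delta_h^2\omega\,ds=\int_t^{t+h}\omega\,ds-\int_{t+h}^{t+2h}\omega\,ds
\le h^2\varrho(t)\omega(t).
\]
This covers $(1+t)^{-\alpha}$ with $\alpha>1$, and the Weibull densities with
$0<k<1$, for which $\varrho(t)=kt^{k-1}+(1-k)/t$.

It is not enough that the rate is positive and tends to zero. For
$\varrho(t)=(2+\sin t)/\sqrt t$ one has
$\ddot\omega=-\omega\,t^{-1/2}(\cos t+o(1))$. So
$\int_t^\infty|\Delta_1^2\omega|\,ds$ has the exact order $\omega(t)$, and \eqref{D}
fails. Yet this density is asymptotic to a constant multiple of $e^{-4\sqrt t}$,
which satisfies \eqref{D}. \hfill$\square$
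\end{example}

\subsection{The proof of sufficiency}\label{SecSufficiency}

Let $k\ge0$ be summable and continuously differentiable, with
$\theta=-\dot k\in L_1$. For a storage function $w$ and $\pi\in\PP$ the function
\[
A(t)=F(t)+w(x(t))-w(x(0))
\]
is nondecreasing, and integration by parts gives
\begin{equation}\label{Identity}
\int_0^\infty k\,dF=k(0)w(x(0))+\int_0^\infty k\,dA-\int_0^\infty\theta(t)w(x(t))\,dt .
\end{equation}

\begin{lemma}\label{LemBasic}
Assume {\rm(A$_1$)} and {\rm(A$_2$)}. Then a storage function exists. The functions
$V[k]$, with $k$ as above and $\|\theta\|_{L_1}\le2$, are uniformly bounded and
equicontinuous. Under {\rm(A$_3$)} they are uniformly Lipschitz. They satisfy
$\int V[k](x(0))\,dP\le0$ for every optimal stationary measure $P$.
\end{lemma}

{\bf Proof} If two cumulative costs satisfy $\sup|F'-F|\le\varepsilon$, then
\[
\int k\,d(F'-F)=\int\theta\,(F'-F)\,dt\le2\varepsilon .
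\]
This gives the statements on continuity. Since $X$ is compact and connected, the
oscillations of the $V[k]$ are uniformly bounded.

Let $V^\varrho=V[e^{-\varrho\,\cdot}]$ and fix $\xi\in X$. Along a sequence
$\varrho\to0$ we have $V^\varrho-V^\varrho(\xi)\to w$ and
$\varrho V^\varrho\to c'$ uniformly, where $c'$ is a constant. The inequality
\[
V^\varrho(x(0))\le\int_0^te^{-\varrho s}\,dF+e^{-\varrho t}V^\varrho(x(t))
\]
gives $w(x(0))-w(x(t))\le F(t)-c't$. Let $\pi_\varrho$ attain $V^\varrho(\xi)$.
Every weak limit of the measures
$\int_0^\infty\varrho e^{-\varrho t}\delta_{S_t\pi_\varrho}\,dt$ is stationary and
has mean cost $c'$. Hence $c'\ge c=0$, and $w$ is a storage function.

By \eqref{Identity} the $V[k]$ are uniformly bounded below. If $P$ is an optimal
stationary measure, then $\int F(t)\,dP=0$ for all $t$. Therefore
$\int V[k](x(0))\,dP\le\int\!\int k\,dF\,dP=0$. Together with the bound on the
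oscillation this bounds $V[k]$ from above. \hfill$\blacksquare$

We call a sequence of nonnegative, summable, continuously differentiable kernels
$k_i$ \emph{regular} if, with $\theta_i=-\dot k_i$,
\[
k_i(0)\to1,\qquad\int_0^\infty\theta_i^-\,dt\to0,\qquad
\operatorname{Var}(\theta_i)\to0 .
\]
Then $\|\theta_i\|_{L_1}\to1$, $\|\theta_i\|_\infty\to0$, and $k_i\to1$ locally
uniformly. By Lemma \ref{LemSmooth} in the appendix, \eqref{Dseq} yields a regular
sequence with $\|k_i-\kappa_i\|_{L_1}\to0$. Since $\dot F$ is bounded, it suffices
to prove Theorem \ref{ThSequence} for regular sequences.

\begin{lemma}\label{LemMeasure}
Let $(k_i)$ be regular, and let $\pi_i=(x_i,F_i)\in\PP$ satisfy
$\sup_i\int k_i\,dF_i<\infty$. Then every weak limit $P$ of the measures
$P_i=\int_0^\infty\theta_i^+(t)\,\delta_{S_t\pi_i}\,dt$ is an optimal stationary
measure.
\end{lemma}

{\bf Proof} The mass of $P_i$ tends to one. The image of $P_i$ under $S_h$ differs
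from $P_i$ in total variation by at most
$h(\operatorname{Var}(\theta_i)+\|\theta_i\|_\infty)$. So $P$ is stationary.

Form $A_i$ with a fixed storage function. By \eqref{Identity},
$\int k_i\,dA_i\le C$. Also $0\le A_i(t+1)-A_i(t)\le C$. Fix $\eta>0$. For large
$i$, $k_i(t)\ge\eta$ implies $k_i\ge\eta/2$ on $[t,t+1]$. Hence
\[
\int_{\{k_i\ge\eta\}}|\theta_i(t)|\,\big[A_i(t+1)-A_i(t)\big]\,dt
\le\frac2\eta\,\|\theta_i\|_\infty\int_0^\infty k_i\,dA_i\to0 .
\]
The integral of $|\theta_i|$ over $\{k_i<\eta\}$ is the variation of
$\min(k_i,\eta)$, which is at most $\eta+2\int\theta_i^-\,dt$. Since $\eta$ is
arbitrary, $\int A(1)\,dP=0$. By stationarity $\int F(1)\,dP=0$.
\hfill$\blacksquare$

{\bf Proof of Theorem \ref{ThSequence}} By Lemma \ref{LemBasic} it suffices to show
that every uniform limit $v$ of a subsequence of $V[k_i]$ is the largest element of
$\WW$.

Let $w\in\WW$ and $\xi\in X$, and let $\pi_i$ attain $V[k_i](\xi)$. We pass to a
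further subsequence with $P_i\to P$. Then \eqref{Identity} and Lemma
\ref{LemMeasure} give
\[
v(\xi)\ge w(\xi)-\int w(x(0))\,dP\ge w(\xi).
\]
By Lemma \ref{LemBasic}, $v$ has nonpositive mean under every optimal stationary
measure. It remains to show that $v$ is a storage function. Let $\pi\in\PP$ and
$h>0$, and now let $\pi_i$ attain $V[k_i](x(h))$. Following $\pi$ up to time $h$
and $\pi_i$ afterwards, we obtain
\[
V[k_i](x(0))\le\int_0^hk_i\,dF+V[k_i](x(h))
-\int_0^\infty\big[k_i(t)-k_i(t+h)\big]\,dF_i(t).
\]
By Fubini's theorem the last integral equals
\[
\int_0^\infty\theta_i(t+h)\big[F_i(t+h)-F_i(t)\big]\,dt+o(1)
=\int F(h)\,dP_i+o(1).
\]
It tends to zero by Lemma \ref{LemMeasure}. Thus $v(x(0))\le F(h)+v(x(h))$.
\hfill$\blacksquare$

{\bf Proof of Corollary \ref{CorGolden}} Let $(k_i)$ be regular, and let
$\pi_i\in\PP$ satisfy $\int k_i\,dF_i-V[k_i](x_i(0))\to0$. Form $A_i$ with $w=v_*$.
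By \eqref{Identity} and the convergence just proved,
\[
0\le\int k_i\,dA_i=\int\theta_i(t)\,v_*(x_i(t))\,dt+o(1).
\]
The upper limit of the right side is at most zero, by Lemma \ref{LemMeasure} and
$v_*\in\WW$. Hence
\begin{equation}\label{LossZero}
\int_0^\infty k_i\,dA_i\to0 .
\end{equation}
Apply this to the tails of an optimal process at arbitrary times $t_i\to\infty$,
with regular kernels such that $\|k_i-\omega_{t_i}\|_{L_1}\to0$. Since $k_i\to1$ on
$[0,h]$, the assertion follows. \hfill$\blacksquare$

\subsection{The proof of necessity}

We assume statement (c) of Theorem \ref{ThSelection} and apply it to three problems.
Each has smooth data and satisfies (A$_1$). Each satisfies (A$_3$) by Remark
\ref{RemControl}.

{\it Step 1.} Let $\dot x=u$, $|u|\le1$, $X=[0,2]$ and $f=x$. Then
\[
V[\omega_t](\xi)=\int_0^\xi\omega_t(s)(\xi-s)\,ds,\qquad v_*(\xi)=\xi^2/2 .
\]
These convex functions vanish at $\xi=0$. By (c) they converge, and so their
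derivatives converge on $(0,2)$. Thus $\int_0^h\omega_t\,ds\to h$ for $0<h<2$. In
particular
\begin{equation}\label{Half}
\frac1{\bar\omega(t)}\int_{t-1/2}^t\omega\,ds\to\frac12 .
\end{equation}

{\it Step 2.} Choose smooth functions $\chi$ and $b$ on $[-2,1]$ as follows. We have
$0\le\chi\le1$, $\chi=0$ on $[-2,-1]$ and $\chi=1$ on $[0,1]$. The function $b\ge0$
vanishes exactly on $\{-2\}\cup[0,1]$, and $b\ge6$ on $[-\frac32,-1]$. For
$\nu\in\{0,1\}$ we consider, on $X=[-2,1]\times[-1,1]$,
\[
\dot y=u_1,\qquad\dot z=\chi(y)\big(y-\tfrac12\big)+u_2,\qquad
f=\chi(y)u_1+b(y)+\nu u_2^2,
\]
with $|u_1|\le1$ and $|u_2|\le2$. With $W(y)=\int_0^y\chi$, the cumulative cost of a
process is
\[
W(y(t))-W(y(0))+\int_0^t\big(b(y)+\nu u_2^2\big)\,ds .
\]
Hence $c=0$. Under an optimal stationary measure almost every path has $\nu u_2=0$,
and either $y\equiv-2$ or $y(t)\in[0,1]$ for all $t$. If $\nu=1$, the paths of the
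second kind satisfy $\dot z=y-\frac12$, so $y-\frac12$ has mean zero on this
invariant set. Put
\[
w(y)=W(-2)-W(y)+\Big(\frac\nu2-W(-2)\Big)\frac{\int_{-2}^yb}{\int_{-2}^0b}.
\]
Then $|(w+W)'|\le b$, so $w$ is a storage function. Moreover $w\ge-2$, $w(-2)=0$,
and $w=\frac\nu2-y$ on $[0,1]$. Therefore $w\in\WW$. For the points
$\xi_1=(-2,0)$ and $\xi_2=(\frac\nu2,0)$ we conclude
\[
v_*\ge-2,\qquad v_*(\xi_2)\ge0,\qquad v_*(\xi_1)=0 .
\]
The last equality uses that resting at $\xi_1$ defines an optimal stationary measure.

{\it Step 3.} Put $Q(t,\xi)=\bar\omega(t)V[\omega_t](\xi)$. We claim that
$Q(t,\xi_1)=0$ for large $t$. Resting at $\xi_1$ shows that
$Q(t,\xi_1)\le Q(t_1,\xi_1)\le0$ for $t\le t_1$. Consider an optimal process that
starts from $\xi_1$ at time $t$. If $y<-1$ throughout, then $f\ge0$ along it and the
claim holds. Otherwise let $t_1$ be the first time with $y=-1$, and let $\xi$ be the
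state reached. Then $f\ge0$ on $[t,t_1]$ and $f\ge6$ on $[t_1-\frac12,t_1]$. By
\eqref{Half} and (c),
\[
Q(t,\xi_1)\ge6\int_{t_1-1/2}^{t_1}\omega\,ds+Q(t_1,\xi)
\ge Q(t_1,\xi_1)+\bar\omega(t_1)\big(3-2-o(1)\big).
\]
For large $t$ this is a contradiction. The claim and (c) now give
\begin{equation}\label{NoGain}
\liminf_{t\to\infty}V[\omega_t](\xi_2)\ge0 .
\end{equation}

{\it Step 4.} Fix $h>0$, and let $\varepsilon>0$ be small, depending only on $h$.

For $\nu=0$ let $\sigma$ be the indicator function of
$\{s\ge0\mid\Delta_h\omega_t(s)>0\}$. Starting at $\xi_2$, take
$u_1(s)=\varepsilon[\sigma(s)-\sigma(s-h)]$ and choose $u_2$ so that $\dot z=0$.
Then $0\le y\le\varepsilon h$, and the cost is
$-\varepsilon\int_0^\infty(\Delta_h\omega_t)^+\,ds$.

For $\nu=1$ let $\sigma=-\operatorname{sign}\Delta_h^2\omega_t$ on $\R_+$ and
$\sigma=0$ elsewhere. Starting at $\xi_2$, take
$u_1(s)=\varepsilon[\sigma(s)-2\sigma(s-h)+\sigma(s-2h)]$ and $u_2=0$. Then
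$|y-\frac12|\le2\varepsilon h$ and $|z|\le\varepsilon h^2$, and the cost is
$-\varepsilon\int_0^\infty|\Delta_h^2\omega_t|\,ds$.

Both processes are admissible. So \eqref{NoGain} implies \eqref{D}, and Theorem
\ref{ThSelection} is proved. \hfill$\blacksquare$

\section{The problem with a declining discount rate}\label{SecRegret}

In this section $\omega$ has a declining rate $\varrho$. We call $\omega$
\emph{hyperbolic} if $t\varrho(t)$ is bounded for $t\ge1$. Recall that $c=0$. The
\emph{regret} of a process is
\[
R(T)=\int_0^Tf\big(x(t),u(t)\big)\,dt .
\]
Under (A$_1$) and (A$_2$) the least undiscounted cost on $[0,T]$ is bounded in $T$,
by the argument of Lemma \ref{LemBasic}. So, up to a bounded error, $R(T)$ is the
loss against a planner who knows $T$ and does not discount.

We call the problem \emph{smooth convex} if
\begin{itemize}
\item $X$ and $U\subset\R^n$ are compact and convex,
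\item $\varphi(x,u)=Bx+u$ with a matrix $B$ such that
$-BX\subset\operatorname{int}U$,
\item $f$ is convex on $X\times U$ and of class $C^2$ near this set.
\end{itemize}
Such problems satisfy (A$_1$) and (A$_3$).

\begin{theorem}\label{ThGeneral}
Let $\omega$ have a declining rate.
\begin{enumerate}
\item[\rm(a)] Under {\rm(A$_1$)} and {\rm(A$_2$)} every optimal process satisfies
$R(T)=o\big(\log(1/\omega(T))\big)$.
\item[\rm(b)] Let $\psi>0$ be a function with
$\limsup_{T\to\infty}T\varrho(T)/\psi(T)=\infty$. Then there is a smooth convex
problem with $n=1$ and $C^\infty$ data, and an initial state, for which every
optimal process has $\limsup_{T\to\infty}R(T)/\psi(T)=\infty$.
\end{enumerate}
\end{theorem}

For a Weibull density with $0<k<1$, both $\log(1/\omega(T))$ and $T\varrho(T)$ have
the order $T^k$. So $R(T)=o(T^k)$, and no better general bound exists.

\begin{theorem}\label{ThConvex}
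Let $\omega$ have a declining rate. The optimal processes of all smooth convex
problems have bounded regret if and only if $\omega$ is hyperbolic.
\end{theorem}

\begin{theorem}\label{ThDimension}
\begin{enumerate}
\item[\rm(a)] Let $\omega$ have a declining rate and be hyperbolic. Under
{\rm(A$_1$)} and {\rm(A$_3$)} every optimal process satisfies
\[
R(T)=O\big((\log T)^{1-1/n}(\log\log T)^2\big).
\]
\item[\rm(b)] Let $n\ge2$, $\varepsilon>0$ and $\omega(t)=(1+t)^{-\alpha}$ with
$\alpha>1$. Then there is a problem in $\R^n$ with {\rm(A$_1$)} and {\rm(A$_3$)}
that has an optimal process with $R(T)\ge(\log T)^{1-1/n-\varepsilon}$ for all
large $T$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ExPower}
Let $\omega$ be a Weibull density with $0<k<1$. Consider $\dot x=u$, $|u|\le1$,
$X=[0,1]$ and $f=x^q/q-u$ with an integer $q\ge2$. Up to a constant, the cost from a
large time $t_0$ on is $\int_{t_0}^\infty\omega\,(x^q/q-\varrho x)\,dt$. The
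trajectory $x=\varrho^{1/(q-1)}$ minimizes the integrand pointwise, so it is optimal
from its own starting point. It converges to the golden rule state $0$, but its
regret is bounded only if $kq<1$. The adjoint is $p=-\omega$. It tends to zero, but
it lies in none of the exponentially weighted spaces used for the adjoint in
\cite{Tauchnitz}. \hfill$\square$
\end{example}

In the proofs we write $k_t=\omega(t+\cdot)/\omega(t)$, $\theta_t=-\dot k_t$ and
$V_t=V[k_t]$ for $t\ge1$. The function $\theta_t$ is a nonincreasing probability
density with $\theta_t(0)=\varrho(t)$. So the $k_t$ are regular along every sequence
$t\to\infty$, and Lemma \ref{LemBasic} applies to all $V_t$. We define times $t_j$
by $t_0=1$ and $\omega(t_j)=2^{-j}\omega(1)$.

\subsection{The proof of the general bounds}

{\bf Proof of Theorem \ref{ThGeneral}} (a) Form $A$ along the optimal process with
$w=v_*$. By \eqref{LossZero},
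\[
A(t_{j+1})-A(t_j)\le\frac2{\omega(t_j)}\int_{t_j}^\infty\omega\,dA\to0 .
\]
The function $A$ is nondecreasing and $R-A$ is bounded. This proves (a).

(b) Choose $T_j\to\infty$ with $T_j\ge2$ and $T_j\varrho(T_j)\ge4^j\psi(T_j)$, such
that the numbers $s_j=\varrho(T_j)/3$ satisfy $s_{j+1}\le s_j/2$ and
$s_j\le2^{-j^2}$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on
$(-\infty,\frac12]$ and $\chi=1$ on $[\frac34,\infty)$. Define $a$ by
\[
a(0)=0,\qquad a'(x)=\sum_{j\ge1}s_j\,\chi(2^jx).
\]
Then $a$ is convex, nonnegative and of class $C^\infty$. Moreover
$a'\le2s_j<\varrho(T_j)$ on $[0,2^{-j}]$, and $a(2^{-j})\ge2^{-j}s_j/4$. Consider
\[
\dot x=u,\quad|u|\le1,\quad X=[0,1],\quad x(0)=1,\quad f=a(x)-u .
\]
Here $c=0$. Let $x$ be optimal and put
$\tilde x(t)=\max\{x(t),\min(2^{-j},T_j-t)\}$. This trajectory is admissible and
agrees with $x$ outside $[\frac12,T_j]$. Its cost minus that of $x$ is
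\[
\int_{1/2}^{T_j}\omega\,\big[a(\tilde x)-a(x)-\varrho\,(\tilde x-x)\big]\,dt,
\]
which is negative unless $\tilde x=x$. Hence $x\ge2^{-j}$ on $[0,T_j-1]$, and
\[
R(T_j)\ge(T_j-1)\,a(2^{-j})\ge2^{j}\psi(T_j)/24 .
\]
This proves (b). \hfill$\blacksquare$

\subsection{The proof for convex problems}\label{SecConvex}

{\bf Proof of Theorem \ref{ThConvex}} Necessity is Theorem \ref{ThGeneral}(b) with
$\psi=1$. Suppose now that $t\varrho(t)\le\alpha$ for $t\ge1$, and let $x(\cdot)$ be
optimal. Constants $C$ do not depend on $T$.

{\it Step 1: the loss function.} The function $\Lambda(x,v)=f(x,v-Bx)$ is convex on
the convex set $D=\{(x,v)\mid x\in X,\ v-Bx\in U\}$. For some $r>0$, $D$ contains all
$(x,v)$ with $x\in X$ and $\|v\|\le3r$. Let $\bar x$ minimize $\Lambda(\cdot,0)$ on
$X$, and put
\[
W(x)=\langle\Lambda_v(\bar x,0),x\rangle,\qquad
a(x,v)=\Lambda(x,v)-\Lambda(\bar x,0)-W(v).
\]
By convexity $a\ge0$ on $D$. It follows that $\Lambda(\bar x,0)=c=0$, and we have to
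show $\int_0^\infty a(x,\dot x)\,dt<\infty$. Taylor's formula and
$a(x,2v-v')\ge0$ give
\begin{equation}\label{Double}
a(x,v')\le2a(x,v)+C\|v'-v\|^2\qquad\text{for }\|v\|,\|v'\|\le r .
\end{equation}

{\it Step 2: removal of the discount.} Let $t_*$ be large, and let
$z:[t_*,\infty)\to X$ be Lipschitz with
$\|\dot z\|+\varrho\operatorname{diam}X\le r$. For $T>t_*$ put
$\lambda(t)=\omega(T)/\omega(t)$ and $y=(1-\lambda)x+\lambda z$ on $[t_*,T]$. Since
$\dot\lambda=\varrho\lambda$,
\[
\dot y=(1-\lambda)\dot x+\lambda\big(\dot z+\varrho(z-x)\big).
\]
So $y$ is admissible on $[t_*,T]$. The $V_t$ are uniformly bounded and Lipschitz, and
$\omega(t_*)\|y(t_*)-x(t_*)\|\le C\omega(T)$. Optimality of $x$ therefore gives
\[
\int_{t_*}^T\omega\,\Lambda(x,\dot x)\,dt
\le\int_{t_*}^T\omega\,\Lambda(y,\dot y)\,dt+C\omega(T).
\]
We use the convexity of $\Lambda$ and divide by $\omega\lambda\equiv\omega(T)$. This
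yields
\[
\int_{t_*}^T\Lambda(x,\dot x)\,dt
\le\int_{t_*}^T\Lambda\big(z,\dot z+\varrho(z-x)\big)\,dt+C .
\]
The integrals of $W(\dot x)$ and $W(\dot z)$ are bounded, and $\varrho^2$ is
summable on $[t_*,\infty)$. With \eqref{Double} we obtain
\begin{equation}\label{Undiscounted}
\int_{t_*}^T\big[a(x,\dot x)+\varrho W(x)\big]\,dt
\le\int_{t_*}^T\big[2a(z,0)+\varrho W(z)+C\|\dot z\|^2\big]\,dt+C .
\end{equation}

{\it Step 3: reduction to a static problem.} The function
\[
\Gamma(s)=\min_{\xi\in X}\big[a(\xi,0)/s+W(\xi)\big],\qquad s>0,
\]
is bounded and nonincreasing. Let $I_i=[i^3,(i+1)^3]$, let $\ell_i$ be its length,
and put $\varrho_i=\varrho(i^3)$. We take $t_*$ and $T$ to be cubes of integers.
Since $\varrho_i\le\alpha i^{-3}$ and $\ell_i-\ell_{i-1}=6i$, summation by parts
shows that
\[
e_i=1/\ell_i+\ell_i(\varrho_i-\varrho_{i+1})
\]
is summable. Replacing $\varrho$ by $\varrho_i$ on $I_i$ changes the integrals in
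\eqref{Undiscounted} over $I_i$ by at most $Ce_i$.

Let $z_i$ minimize $2a(\cdot,0)+\varrho_iW$ on $X$, and let $z$ be affine on $I_i$
with $z(i^3)=z_i$. For large $t_*$ this function is allowed in Step 2. The point
$z_{i+1}$ minimizes $2a(\cdot,0)+\varrho_iW$ up to an error
$C(\varrho_i-\varrho_{i+1})$. By convexity, $I_i$ contributes at most
\[
\ell_i\varrho_i\Gamma(\varrho_i/2)+Ce_i
\]
to the right side of \eqref{Undiscounted}.

Let $\bar x_i$ and $\bar v_i$ be the means of $x$ and $\dot x$ over $I_i$. Then
$\|\bar v_i\|\le C/\ell_i$. Jensen's inequality and \eqref{Double} give
\[
\int_{I_i}\big[\tfrac12a(x,\dot x)+\varrho W(x)\big]\,dt
\ge\ell_i\big[\tfrac14a(\bar x_i,0)+\varrho_iW(\bar x_i)\big]-Ce_i
\ge\ell_i\varrho_i\Gamma(4\varrho_i)-Ce_i .
\]
Inserting both estimates into \eqref{Undiscounted}, we arrive at
\[
\frac12\int_{t_*}^\infty a(x,\dot x)\,dt
\le C+\sum_i\ell_i\varrho_i\big[\Gamma(\varrho_i/2)-\Gamma(4\varrho_i)\big].
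\]

{\it Step 4: summation.} The indices with $2^{-j-1}<\varrho_i\le2^{-j}$ satisfy
$i^3\le\alpha2^{j+1}$. So the sum of $\ell_i\varrho_i$ over them is at most
$16\alpha$, and they contribute at most
$16\alpha\,[\Gamma(2^{-j-2})-\Gamma(2^{-j+2})]$. The sum over $j$ telescopes, and
$\Gamma$ is bounded. \hfill$\blacksquare$

\subsection{The proof of the upper bound in dimension $n$}\label{SecUpper}

The idea is that a period with regret of size $\delta$ forces the process to visit a
state whose value has risen by $\delta/2$ compared with all much earlier times. Such
states must be spread out, and $X$ has room for only $O(\delta^{-n})$ of them.

{\bf Proof of Theorem \ref{ThDimension}(a)} Let $t\varrho(t)\le\alpha$ for $t\ge1$.
Then $t_{j+1}\ge2^{1/\alpha}t_j$. Let $C_0$ be a common bound and Lipschitz constant
of the $V_t$. Along the optimal process put $G(t)=V_t(x(t))$. From
$\omega(t)G(t)=\int_t^\infty\omega\,dR$ we see that $G$ is locally absolutely
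continuous and
\begin{equation}\label{RG}
\frac{d}{dt}(R+G)=\varrho\,G .
\end{equation}
Put $r_j=\int_{t_j}^{t_{j+1}}\varrho G\,dt$, and note that
$\int_{t_j}^{t_{j+1}}\varrho\,dt=\log2$. Then $R(T)\le C+\sum_{j\le N}r_j^+$ with
$N=O(\log T)$.

Call $j\ge1$ \emph{essential} if $r_j>0$ and $r_{j-1}<2r_j$. Every other index
$j\ge1$ has $r_j^+\le r_{j-1}^+/2$. Hence
\begin{equation}\label{Essential}
R(T)\le C+2\sum_{j\le N,\ j\text{ essential}}r_j .
\end{equation}
For $0<\delta\le C_0$ let $E_\delta$ be the set of essential indices with
$\delta<r_j\le2\delta$. We shall prove
\begin{equation}\label{Count}
\#E_\delta\le C\,\delta^{-n}\log(2+1/\delta).
\end{equation}
This implies the theorem. The terms of \eqref{Essential} with $r_j\le N^{-1/n}$
contribute at most $N^{1-1/n}$. The others lie in $O(\log N)$ sets $E_\delta$ with
$\delta\ge N^{-1/n}$, and each such set contributes $O(N^{1-1/n}\log N)$.

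Let $\eta>0$ be a small constant depending only on $C_0$. Choose an integer
$K=O(\log(2+1/\delta))$, $K\ge1$, with
\[
2^{-K}\le\eta\delta,\qquad\alpha\,2^{-(K-1)/\alpha}\le\eta\delta .
\]
Fix $j\in E_\delta$ with $j>2K$ and put $S=t_{j-K}$. Then
$\varrho(t_{j-1})S\le\eta\delta$. Call a time $\tau$ \emph{favourable} if
\[
\int_\tau^{\tau+s}(G-\delta)\,dt\ge0\qquad\text{for all }0\le s\le S .
\]

{\it Step 1: there is a favourable $\tau_j\in[t_{j-1},t_{j+1}]$ with
$\delta\le G(\tau_j)\le6\delta$.}
Put $I(t)=\int_{t_j}^t(G-\delta)\,ds$. Since $\varrho$ is nonincreasing, the second
mean value theorem gives $t^*\in[t_j,t_{j+1}]$ with
\[
\varrho(t_j)I(t^*)=r_j-\delta\log2>\delta/4 .
\]
So $I(t^*)>S/(4\eta)>2C_0S$. Let $\tau$ minimize $I$ on $[t_j,t^*]$. As $I$ is
Lipschitz with constant $2C_0$, we have $t^*-\tau>S$. Thus $\tau$ is favourable.

Since $r_{j-1}<4\delta$, the interval $[t_{j-1},t_j]$ contains a time with
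$G\le6\delta$. Let $\tau_j$ be the last time not exceeding $\tau$ with
$G\le6\delta$. Between $\tau_j$ and $\tau$ we have $G>\delta$, so $\tau_j$ is
favourable as well. By continuity $G(\tau_j)\ge\delta$.

{\it Step 2: the state $y_j=x(\tau_j)$ satisfies}
\begin{equation}\label{Cheap}
V_{t'}(y_j)\le G(\tau_j)-\delta/2\qquad\text{for all }1\le t'\le t_{j-2K}.
\end{equation}
Start from $y_j$ at time $t'$, follow $x(\tau_j+\cdot)$ for the duration $S$, and
then continue optimally. With $\tilde F(s)=R(\tau_j+s)-R(\tau_j)$ this gives
\[
V_{t'}(y_j)\le\int_0^S\theta_{t'}(s)\tilde F(s)\,ds
+k_{t'}(S)\big(\tilde F(S)+C_0\big).
\]
Here $k_{t'}(S)\le\omega(t_{j-K})/\omega(t_{j-2K})\le\eta\delta$. By \eqref{RG},
\[
\big|\tilde F(s)-G(\tau_j)+G(\tau_j+s)\big|\le C_0\eta\delta
\qquad\text{for }0\le s\le S .
\]
Since $\theta_{t'}$ is nonincreasing and $\tau_j$ is favourable,
\[
\int_0^S\theta_{t'}(s)\big(G(\tau_j+s)-\delta\big)\,ds\ge0 .
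\]
Together with $G(\tau_j)\ge\delta$ these estimates give
$V_{t'}(y_j)\le G(\tau_j)-\delta+C\eta\delta$, where $C$ depends only on $C_0$. For
small $\eta$ this is \eqref{Cheap}.

{\it Step 3: packing.} Divide the indices $j>2K$ of $E_\delta$ into $20(2K+1)$
classes, so that two indices of one class are congruent modulo $2K+1$ and their
values $G(\tau_j)$ differ by at most $\delta/4$. Let $i<j$ lie in one class. Then
$\tau_i\le t_{i+1}\le t_{j-2K}$, and \eqref{Cheap} gives
\[
C_0\|y_i-y_j\|\ge V_{\tau_i}(y_i)-V_{\tau_i}(y_j)
\ge G(\tau_i)-G(\tau_j)+\delta/2\ge\delta/4 .
\]
As $X\subset\R^n$ is bounded, each class has $O(\delta^{-n})$ elements. This proves
\eqref{Count}. \hfill$\blacksquare$

\subsection{The sharpness of the exponent}

{\bf Proof of Theorem \ref{ThDimension}(b)} We work on
$Z=[0,1]\times(\R/\mathbb Z)^{n-1}$ with the flat metric and the dynamics
$\dot x=u$, $\|u\|\le1$. The torus of dimension $n-1$ embeds in $\R^n$, so $Z$ is
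diffeomorphic to a compact domain $X\subset\R^n$. The transported system satisfies
(A$_1$) and (A$_3$) for every continuous cost that is convex in $u$.

Fix $\beta>0$ with $3\beta<\min(\varepsilon,\frac12)$. Let $\sigma_0$ be large.
Below, $o(1)$ refers to $\sigma_0\to\infty$ and is uniform in all other variables.

{\it Step 1: a long thin tube.} Consider the curve $\gamma$ with components
\[
\gamma_0(\sigma)=\sigma^{-\beta},\qquad
\gamma_i(\sigma)=\sigma^{i/n}\quad(1\le i\le n-1),
\]
and put $r(\sigma)=\sigma^{-1/n-2\beta}$. We claim that
$(\sigma,y)\mapsto\gamma(\sigma)+(y,0)\in Z$ is injective for
$\sigma\ge\sigma_0-2$ and $y\in\R^{n-1}$, $\|y\|\le r(\sigma)$.

Suppose that $\sigma<\sigma'$ give the same point. Then $\gamma_{n-1}$ increases by
at least $1$ between them. Let $i\ge1$ be the least index for which $\gamma_i$
increases by at least $\frac12$. Then $\sigma'-\sigma\ge\frac12\sigma^{1-i/n}$. So
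$\gamma_{i-1}$ changes by at least $c_1\sigma^{-1/n-\beta}>2r(\sigma)$, with a
constant $c_1>0$. If $i>1$, this change is less than $\frac12$, so it equals the
distance modulo $1$. This is a contradiction.

The tube so defined accumulates only at the face of $Z$ where the first coordinate
vanishes. Let $\chi=\chi_1(\sigma-\sigma_0)\chi_2(y/r(\sigma))$ with fixed smooth
functions $\chi_1,\chi_2$ taking values in $[0,1]$. We choose them so that $\chi$
vanishes near the boundary of the tube and equals $1$ for $\sigma\ge\sigma_0-1$,
$\|y\|\le r(\sigma)/2$. On the tube put
\[
W=-\sigma^{-1/n-3\beta}\chi,\qquad
a=\frac\alpha2\,e^{\sigma_0-\sigma}|W|,\qquad
b=\chi\,e^{\sigma_0-\sigma}\gamma'(\sigma),
\]
and extend these functions by zero. Then $a$ and $b$ are continuous. Since
$\nabla W=O(\sigma^{-\beta})$, the function $W$ is of class $C^1$ on $Z$. We take
\[
f(x,u)=\langle\nabla W(x),u\rangle+a(x)+\|u-b(x)\| .
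\]
Resting outside the tube costs nothing, and $a\ge0$. So $c=0$.

{\it Step 2: the candidate.} Put $\sigma(t)=\sigma_0+\log(1+t)$ and
$\xi(t)=\gamma(\sigma(t))$. Then $\dot\xi=b(\xi)$, and the regret of $\xi$ is
\[
R(T)=\frac\alpha2\int_{\sigma_0}^{\sigma(T)}\sigma^{-1/n-3\beta}\,d\sigma+O(1).
\]
This has the order $(\log T)^{1-1/n-3\beta}$. It remains to prove that $\xi$ is
optimal.

{\it Step 3: optimality.} Let $x(\cdot)$ be admissible with $x(0)=\xi(0)$. Put
$h(t,x)=a(x)+\varrho(t)W(x)$, where $\varrho(t)=\alpha/(1+t)$. Integration by parts
shows that the cost of $x$ minus the cost of $\xi$ is
\begin{equation}\label{Diff}
\int_0^\infty\omega\,\big[\|\dot x-b(x)\|+h(t,x)-h(t,\xi)\big]\,dt .
\end{equation}
Let $d(t)=\min\{\operatorname{dist}(x(t),\xi(t)),\,r(\sigma(t))/4\}$, and write
$\sigma=\sigma(t)$.

Suppose first that $d(t)<r(\sigma)/4$. The last component of $\gamma'$ has the order
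$\sigma^{-1/n}$ and dominates the others, and $\gamma''=O(\|\gamma'\|/\sigma)$. So
$x(t)$ lies in the part of the tube where $\chi=1$, and its parameter $\sigma'$
satisfies
\[
|\sigma'-\sigma|\le(1+o(1))\,d/\|\gamma'(\sigma)\|=o(1).
\]
Consequently
\[
\|b(x)-b(\xi)\|\le\frac{1+o(1)}{\alpha}\,\varrho d,\qquad
|h(t,x)-h(t,\xi)|\le C\sigma^{-3\beta}\varrho d .
\]
Suppose next that $d(t)=r(\sigma)/4$. At almost all such times $\dot d\le0$. We have
$h(t,\xi)<0$, and $h(t,x)$ can be negative only at tube points with parameter larger
than $\sigma-\log2$. Hence
\[
h(t,x)-h(t,\xi)\ge-C\varrho\,\sigma^{-1/n-3\beta}=-4C\sigma^{-\beta}\varrho d .
\]
In both cases, almost everywhere,
\[
\dot d\le\|\dot x-b(x)\|+\frac{1+o(1)}\alpha\,\varrho d,\qquad
h(t,x)-h(t,\xi)\ge-o(1)\,\varrho d .
\]
Since $d(0)=0$, we have
$\int_0^\infty\omega\varrho d\,dt=\int_0^\infty\omega\dot d\,dt$. The first
inequality therefore gives
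\[
\Big(1-\frac1\alpha-o(1)\Big)\int_0^\infty\omega\varrho d\,dt
\le\int_0^\infty\omega\,\|\dot x-b(x)\|\,dt .
\]
Because $\alpha>1$, the second inequality now shows that \eqref{Diff} is nonnegative
when $\sigma_0$ is large. \hfill$\blacksquare$

\section{Remarks}

The density in \eqref{P1} is a function of calendar time. Optimal plans are therefore
time consistent, and ``hyperbolic'' refers only to the decay of the rate.

In a smooth convex problem the functions $V[\omega_t]$ are convex, and their
subgradients are the normalized shadow costs of the state. Under \eqref{D}, uniform
convergence implies that every limit point of pairs $(x(t),\zeta(t))$ with
$\zeta(t)\in\partial V[\omega_t](x(t))$ lies in the graph of $\partial v_*$. This is
a condition at infinity that does not depend on the density. Example \ref{ExPower}
shows that exponential decay of the adjoint, as in the weighted transversality
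conditions of \cite{Tauchnitz}, cannot be expected here.

Our results concern global optima. A weak local minimum in the sense of
\cite{Tauchnitz} may rest forever at a steady state that is only locally best, and
then its regret grows linearly for every density.

Some questions remain open. If \eqref{D} fails, Theorem \ref{ThSelection} shows that
$v_*$ is not the limit in some problem, but it does not describe which other limits
can occur. We do not know whether the factor $(\log\log T)^2$ in Theorem
\ref{ThDimension}(a) can be removed. In particular we do not know whether the regret
is always bounded for $n=1$. Finally, the running cost in Theorem
\ref{ThDimension}(b) is continuous but not differentiable, so smoother nonconvex
problems may admit a better bound.

\begin{appendix}
\section{Smoothing of the kernels}

\begin{lemma}\label{LemSmooth}
If $\kappa_i\in L_1(\R_+,\R_+)$ satisfy \eqref{Dseq}, then there is a regular
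sequence $(k_i)$ with $\|k_i-\kappa_i\|_{L_1}\to0$.
\end{lemma}

{\bf Proof} The integrals of $\kappa_i$ over $[s,s+h]$ and $[s+h,s+2h]$ differ by at
most $\|\Delta_h^2\kappa_i\|_{L_1}$. Hence $\int_0^h\kappa_i\,ds\to h$ for rational
$h$, and by monotonicity for all $h>0$. Therefore
\[
D_i(h):=\|\Delta_h\kappa_i\|_{L_1}
=2\int_0^\infty(\Delta_h\kappa_i)^+\,ds+\int_0^h\kappa_i\,ds\to h .
\]
Fix $\delta>0$. The measure of $\{h\in[0,4\delta]\mid D_i(h)\le5\delta\}$ tends to
$4\delta$. For large $i$, every $h\in[0,\delta]$ is thus a difference of two elements
of this set. Since $D_i(h)\le D_i(h+h')+D_i(h')$, we get $D_i\le10\delta$ on
$[0,\delta]$.

Let $(M_\delta\kappa)(s)=\delta^{-1}\int_s^{s+\delta}\kappa$. This operator is
positive and has norm at most one on $L_1$. The kernel
$k_i^\delta=M_\delta^2\kappa_i$ is nonnegative and continuously differentiable, and
$\|k_i^\delta-\kappa_i\|_{L_1}\le20\delta$ for large $i$. Moreover
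\[
\dot k_i^\delta=\delta^{-1}M_\delta\Delta_\delta\kappa_i,\qquad
\ddot k_i^\delta=\delta^{-2}\Delta_\delta^2\kappa_i .
\]
So $\int(\dot k_i^\delta)^+\,ds$ and $\int|\ddot k_i^\delta|\,ds$ tend to zero as
$i\to\infty$. Choose $\delta_i\to0$ so slowly that these estimates persist for
$k_i=k_i^{\delta_i}$. Then $\int_0^1k_i\,ds\to1$ and $\|\dot k_i\|_\infty\to0$,
which gives $k_i(0)\to1$. \hfill$\blacksquare$
\end{appendix}

\end{document}
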